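# Learning from Stationary Points of Nonconvex Objectives: An Equivalence with Statistical Queries

Claude

*Autonomous unpublished manuscript*

**Abstract**—Learning rates for stochastic gradient descent (SGD) with nonconvex objectives bound the gradient of the population risk. Such a bound guarantees good prediction when all approximate stationary points are good. We determine, up to polynomial factors, which problems admit an objective with this property. Given any deterministic statistical query (SQ) algorithm that learns a class from noise-free labels, we construct a model and a regularizer such that, with high probability, *every* approximate stationary point of the regularized logistic risk has risk at most $\epsilon$. The dimension, smoothness and inverse gradient tolerance are polynomial. The regularizer uses polynomially many unlabeled examples, and the loss is efficiently computable if the algorithm is efficient. Multi-pass SGD then learns the class from any initialization without early stopping. Conversely, every such objective yields an SQ algorithm. On finite sample spaces, a likelihood version, which need not be efficient, covers every deterministic SQ algorithm without unlabeled data. Finally, suppose that the model and regularizer are fixed in advance and the scores lie in $[-1,1]$ at some critical point of the regularizer. Then a distribution-free guarantee for the logistic risk forces the class to have a large-margin embedding.

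**Index Terms**—Stochastic Gradient Descent, Nonconvex Optimization, Stationary Points, Gradient Dominance, Statistical Queries

## 1 Introduction

For a smooth nonconvex objective, the general guarantee available for SGD is a small gradient [1]. Uniform convergence carries this guarantee from the empirical risk to the population risk [2, 3]. Lei and Tang [4] combined the two steps and obtained high-probability rates for the population gradient of multi-pass SGD.

A small gradient alone says nothing about prediction. To bound the excess risk, [4] assumes gradient dominance, as does much recent work [5, 6]. Properties of this kind have been verified for particular models, such as generalized linear models and robust regression under distributional assumptions [2, 3]. These examples leave the scope of the approach open. *Which learning problems admit a smooth objective of polynomial size whose approximate stationary points are all good?*

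Gradient descent can be run with statistical queries [7, 8], so SQ learnability is necessary. Sufficiency is much less clear. Gradient methods can simulate SQ algorithms from a specially designed initialization [9, 10], but such a simulation controls one trajectory. Stationarity gives no information about the trajectory. Every local minimum, saddle point and plateau must be good, although the objective depends only linearly on the unknown distribution.

In this paper we prove that deterministic SQ learnability is sufficient. Our main tool is a regularized likelihood whose stationary points pass a test that may depend on the fitted model itself (Theorem 1). For noise-free classification, this gives a logistic objective whose stationary points are all near-global minimizers, provided the regularizer may use unlabeled data (Theorem 2). For arbitrary problems on a finite sample space, it gives a polynomial equivalence with deterministic SQ complexity (Theorem 4 and Proposition 5). We also show that, under a bounded-score condition, removing the unlabeled data confines distribution-free logistic objectives to large-margin classes (Theorem 6). Our models are built from the SQ algorithm, and we make no positive claim about standard architectures.

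Section 2 introduces the setting and Section 3 states the main tool. Section 4 contains the learning results, Section 5 compares them with earlier work, and Section 6 concludes. Proofs are in the Supplemental Material.

## 2 Problem Formulation

Let $\rho$ be a distribution on $\mathcal Z=\mathcal X\times\mathcal Y$, where $\mathcal Y$ is finite, and let $D$ be its marginal on $\mathcal X$. We write $\langle\rho,\psi\rangle=\mathbb E_\rho[\psi]$ and denote the Euclidean inner product by a dot. For a loss $f:\mathbb R^d\times\mathcal Z\to\mathbb R_+$, the population risk is $F(\mathbf w)=\mathbb E_\rho[f(\mathbf w;z)]$. The empirical risk $F_S$ is the average over an i.i.d. sample $S=\{z_1,\dots,z_n\}$. From an arbitrary fixed $\mathbf w_1$, SGD draws independent uniform indices $j_t$ and sets
$$\mathbf w_{t+1}=\mathbf w_t-\eta_t\nabla f(\mathbf w_t;z_{j_t}).\tag{1}$$

### 2.1 Size of a loss

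**Definition 1.** A nonnegative loss has *size* $P\ge1$ if $d\le P$ and, for every $z$, we have $f(0;z)\le P$ and both $f(\cdot;z)$ and $\nabla f(\cdot;z)$ are $P$-Lipschitz on $\mathbb R^d$. We then call $\mathbf w$ a *stationary point* of $F$ if $\|\nabla F(\mathbf w)\|_2\le1/P$, and likewise for $F_S$.

With bounded step sizes, such a loss satisfies Assumptions 1–3 of [4].

### 2.2 Statistical queries

A *$(q,\tau)$-SQ algorithm*, with $\tau\in(0,1]$, asks $q$ adaptive queries $\psi:\mathcal Z\to[0,1]$ and returns an output [7]. All SQ algorithms here are deterministic and defined on every sequence of answers. A run is *valid for $\rho$* if each answer is within $\tau$ of $\langle\rho,\psi\rangle$.

For $h:\mathcal X\to\{\pm1\}$, let $\rho_{D,h}$ be the law of $(x,h(x))$ with $x\sim D$. The algorithm *learns $\mathcal H$ with error $\epsilon$ under $D$* if, for every $h\in\mathcal H$, every run valid for $\rho_{D,h}$ returns a classifier with error at most $\epsilon$. Its running time includes evaluating queries and the output at a point. We count real arithmetic operations, including rounding, $\exp$ and $\log$.

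For $\mathcal Y=\{\pm1\}$, we consider losses
$$f(\mathbf w;x,y)=\log\big(1+e^{-yg_{\mathbf w}(x)}\big)+R(\mathbf w),\tag{2}$$
and write $\mathrm{err}(\mathbf w)=\Pr_\rho\{yg_{\mathbf w}(x)\le0\}$.

## 3 Moment Matching at Stationary Points

Let $\mathcal B$ be the space of bounded measurable functions on $\mathcal Z$, with the supremum norm. For $\theta\in\mathcal B$, put
$$p_\theta(y|x)=\frac{e^{\theta(x,y)}}{\sum_{y'}e^{\theta(x,y')}}.$$
Let $Dp_\theta$ be the joint law with marginal $D$ and conditional law $p_\theta$. Its conditional entropy is $\mathrm{Ent}_D(\theta)=\langle Dp_\theta,-\log p_\theta\rangle$.

Maximum likelihood in an exponential family matches the moments of fixed features. We need to match features that are chosen by inspecting the fitted model.

**Definition 2.** An *$A$-test* consists of $C^2$ maps $U:\mathcal B\to\mathbb R^k$ and $\phi:\mathbb R^k\to\mathcal B^k$, with $1\le k\le A$, such that:

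1. both maps and their first two derivatives have norm at most $A$, where $\mathcal B^k$ carries the norm $\sup_z\|\cdot\|_2$;
2. $\partial_i\phi(u)=0$ whenever $|u_i|\ge A$.

Here $U(\theta)$ is the address of the features used to examine $\theta$, and $\phi(u)$ is the list of features at address $u$.

**Theorem 1.** *Let $(U,\phi)$ be an $A$-test and $\alpha\in(0,1)$. There are a model $\mathbf w\mapsto\theta_{\mathbf w}$ and a regularizer $R\ge0$ such that*
$$f(\mathbf w;x,y)=-\log p_{\theta_{\mathbf w}}(y|x)+R(\mathbf w)$$
*has size $P=\mathrm{poly}(A,1/\alpha,\log|\mathcal Y|)$. For every distribution $\rho$ and every stationary point $\mathbf w$ of $F$, the function $\theta=\theta_{\mathbf w}$ satisfies*
$$\big\|\langle\rho-Dp_\theta,\phi(U(\theta))\rangle\big\|_2\le\alpha,\tag{3}$$
$$F(\mathbf w)\le\mathrm{Ent}_D(\theta)+\alpha.\tag{4}$$
*Neither $P$ nor the model depends on $U$. Every $\theta_{\mathbf w}$ is a linear combination of functions $\phi_i(u)$, with coefficients of total absolute value at most $P$.*

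**Remark 1.** The vector in (3) need not be the gradient of anything. Its squared norm is quadratic in $\rho$, so it is not itself an expected loss, and it can have bad local minima. Theorem 1 avoids both difficulties.

## 4 Learning from Stationary Points

### 4.1 Classification with the logistic loss

Our main result converts an SQ learner into an objective with no bad stationary points.

**Theorem 2.** *Let $\epsilon,\delta\in(0,1)$. Suppose that a $(q,\tau)$-SQ algorithm learns $\mathcal H$ with error $\epsilon^2/16$ under every marginal in a family $\mathcal D$. There exist*
$$P,m\le\mathrm{poly}\big(q,1/\tau,1/\epsilon,\log(1/\delta)\big),$$
*a model $g_{\mathbf w}$, and a randomized rule that turns $m$ unlabeled inputs into a regularizer $R\ge0$, such that (2) has size $P$ and the following holds.*

*Let $D\in\mathcal D$, $h\in\mathcal H$ and $\rho=\rho_{D,h}$. Draw the unlabeled inputs i.i.d. from $D$, and let $n\ge m$. With probability at least $1-\delta$:*

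*(a) every stationary point of $F$ satisfies $F(\mathbf w)\le\epsilon$ and $\mathrm{err}(\mathbf w)\le\epsilon$;*

*(b) every stationary point of $F_S$ satisfies $\mathrm{err}(\mathbf w)\le\epsilon$.*

*The loss and its gradient can be evaluated in time polynomial in $P$, $m$ and the running time of the algorithm.*

**Remark 2.** The family $\mathcal D$ may consist of one marginal or of all marginals. Since $F\ge0$, part (a) says that all stationary points are $\epsilon$-global minimizers. It also gives
$$\mathrm{err}(\mathbf w)\le\epsilon+P^2\|\nabla F(\mathbf w)\|_2^2\qquad\text{for all }\mathbf w.$$
Any rate for population gradients, including Theorem 5 of [4], therefore becomes a rate for the test error.

Part (b) removes the need for early stopping.

**Corollary 3.** *In the setting of Theorem 2, run (1) with any deterministic positive step sizes. Draw $\hat t\in\{1,\dots,T\}$ with probability proportional to $\eta_t$. Then*
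$$\Pr\{\mathrm{err}(\mathbf w_{\hat t})>\epsilon\}\le\delta+P^5\,\frac{1+\|\mathbf w_1\|_2+\sum_{t=1}^T\eta_t^2}{\sum_{t=1}^T\eta_t}.$$

For $\eta_t=\eta_1t^{-\vartheta}$ with $\vartheta\in(0,1)$, the last term decays polynomially in $T$.

### 4.2 General statistical problems

If we model the whole example, neither unlabeled data nor any assumption on $\rho$ is needed.

**Theorem 4.** *Let $\mathcal Z$ be finite. For every $(q,\tau)$-SQ algorithm, there are a loss of size $\mathrm{poly}(q,1/\tau,\log|\mathcal Z|)$ and a fixed map from parameters to runs of the algorithm with the following properties.*

*(a) For every $\rho$, every stationary point of $F$ is mapped to a run valid for $\rho$.*

*(b) If $n\ge5\tau^{-2}\big(q\log(5/\tau)+\log(2/\delta)\big)$, then with probability at least $1-\delta$, every stationary point of $F_S$ is mapped to a run valid for $\rho$.*

This loss contains sums over $\mathcal Z$, so we do not claim that it can be evaluated efficiently. The converse is the standard simulation of gradient descent by statistical queries [8].

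**Proposition 5.** *For every loss of size $P$, an SQ algorithm with at most $12P^5$ queries of tolerance $1/(8P^{5/2})$ returns a stationary point of $F$ on every valid run.*

**Remark 3.** Consider a problem on a finite space that specifies acceptable outputs for each distribution in some family. Up to polynomials in $\log|\mathcal Z|$, it has polynomial deterministic SQ complexity if and only if it admits a loss of polynomial size and a fixed map sending every stationary point to an acceptable output. For classification under one fixed marginal, Theorem 2 gives the analogous equivalence with the logistic loss. Its proof shows that one unlabeled sample serves all $h\in\mathcal H$ in part (a).

### 4.3 Limits of simpler objectives

The *margin complexity* $\mathrm{mc}(\mathcal H)$ is the least $M$ for which there are vectors $\Phi(x)$ and $v_h$ in a Euclidean unit ball with $h(x)\,v_h\cdot\Phi(x)\ge1/M$ for all $x$ and $h\in\mathcal H$.

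**Theorem 6.** *Let $\mathcal X$ be finite. Let (2) be a fixed loss of size $P$, with $g$ and $R$ differentiable in $\mathbf w$. Assume that some $\mathbf w_0$ satisfies $\nabla R(\mathbf w_0)=0$ and $\sup_x|g_{\mathbf w_0}(x)|\le1$. Suppose that, for every $D$ and $h\in\mathcal H$, every stationary point of $F$ under $\rho_{D,h}$ has $\mathrm{err}(\mathbf w)\le1/16$. Then $\mathrm{mc}(\mathcal H)\le23P^2$.*

**Remark 4.** Decision lists on $\{0,1\}^r$ have an efficient distribution-free SQ learner [7], but their margin complexity is $2^{\Omega(r^{1/3})}$ ([11]; see also [12]). Theorem 2 gives an objective of polynomial size for them, whereas any objective covered by Theorem 6 has size $2^{\Omega(r^{1/3})}$. Our objective has a point $\mathbf w_0$ with $g_{\mathbf w_0}=0$ and $\nabla R(\mathbf w_0)=0$. The exponential gap is therefore due to the unlabeled data in the regularizer.

One might instead require gradient dominance for all samples, as in Assumption 4 of [4]. With a uniform constant, this forces a form of convexity: a single model can match a mixture of models on every example.

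**Proposition 7.** *Let $\mathcal Z$ be finite and let $f\ge0$ be $C^1$ in $\mathbf w$. Suppose that, for one $\mu>0$,*
$$F_S(\mathbf w)-\inf F_S\le(4\mu)^{-1}\|\nabla F_S(\mathbf w)\|_2^2$$
*for all $\mathbf w$ and all samples of all sizes. Then, for all $\mathbf w',\mathbf w''$, $t\in[0,1]$ and $\epsilon>0$, some $\mathbf w$ satisfies*
$$f(\mathbf w;z)\le tf(\mathbf w';z)+(1-t)f(\mathbf w'';z)+\epsilon\qquad\text{for every }z.$$

### 4.4 Sketch of the proof

Following Feldman [13, 14], we run the SQ algorithm on the current model. If the model and the data agree on the queries asked, the run is also valid for the data. The next lemma makes the choice of these queries smooth.

For $a\in\{0,\dots,K\}^q$, let $\psi_{a,t}$ be the query asked after the answers $a_1/K,\dots,a_{t-1}/K$. Let $\mathcal Q$ be the set of these queries, so that $|\mathcal Q|\le(K+1)^q$.

**Lemma 8.** *Fix an SQ algorithm with $q$ queries, $K,M_0\in\mathbb N$ and $\delta\in(0,1)$. There are $A=\mathrm{poly}(q,K,\log M_0,\log(1/\delta))$, a map $\phi$, and a random map $V$ from distributions on $\mathcal Z$ to $\mathbb R^k$, such that:*

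*(a) For every marginal $D'$, the maps $U(\theta)=V(D'p_\theta)$ and $\phi$ form an $A$-test. Each $\phi_i(u)$ is a member of $\mathcal Q$ multiplied by a number in $[0,1]$.*

*(b) Fix $\mathcal Z_0\subseteq\mathcal Z$ with $|\mathcal Z_0|\le M_0$. With probability at least $1-\delta$, every distribution $\mu$ on $\mathcal Z_0$ has a sequence $a=a(\mu)$ such that, for all $t$,*
$$|\langle\mu,\psi_{a,t}\rangle-a_t/K|\le1/K$$
*and $\psi_{a,t}$ is a coordinate of $\phi(V(\mu))$.*

When a test fails, adding its features improves the likelihood. The difficulty in Theorem 1 is that a model of fixed size may have no room for them. At an arbitrary parameter vector, every unit may be occupied by an obsolete feature.

We therefore arrange the units in a cycle and add a scalar clock to the parameters. At each clock position, one unit is tied to the current test and is being switched on quickly, while old units are being switched off slowly. The total contribution of the old units is bounded by an entropy, so their resistance to the clock is small. A failed test then forces a non-negligible derivative in the clock variable.

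## 5 Discussions

**Landscapes without bad stationary points.** Earlier results concern specific models, including those in [2, 3] and, with second-order conditions, matrix completion [15]. They treat natural objectives, while Theorem 2 is an existence result for all SQ-learnable classes. Adding a special neuron can remove all bad local minima [16], but such modifications may move them to infinity [17], where the gradient is still small. Definition 1 excludes this. Discrete local search has also been embedded in smooth landscapes [18], without the requirement that the landscape be an expected loss.

**Simulation by gradient methods.** The closest universality results are those of Abbe and Sandon [9] and Abbe et al. [10]. They simulate learning algorithms along the trajectory from a designed initialization. For SQ algorithms, our guarantee holds at all stationary points, and hence for any initialization and any optimizer that makes the gradient small. Their results use neural networks and, with small batches, reach beyond SQ learning. Proposition 5 shows that a guarantee based only on stationarity cannot do so.

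**Statistical queries and local improvement.** Running an SQ algorithm on the current model, and bounding progress by a potential, are ideas from [13, 14]. A related argument shows that near-global loss minimizers are multicalibrated [19]. Lemma 8 uses randomly shifted rounding, as in replicable SQ algorithms [20]. To our knowledge, the new step is Theorem 1, which turns the improvement argument into a property of all stationary points of one smooth objective of polynomial size.

**Distribution-free limitations.** The proof of Theorem 6 adapts the minimax arguments that relate correlational and nonadaptive queries to margins [12, 21]. A related limitation of distribution-free gradient descent appears in [22]. Proposition 7 is elementary and is close to the theory of jointly invex functions [23].

## 6 Conclusions

Up to polynomial factors, learning from stationary points has the same power as deterministic SQ learning, in the two settings of Remark 3. For noise-free classification, the construction is efficient and uses the logistic loss together with unlabeled data.

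The degrees of our polynomials are large, and we have not optimized them. It remains open whether Theorem 4 has an efficient version, and whether a standard architecture with a simple regularizer can replace the cyclic construction.

---

# Supplemental Material

## I Preliminaries

Let $\beta(x)=6x^5-15x^4+10x^3$ on $[0,1]$, extended by $0$ on the left and by $1$ on the right. This function is $C^2$ and satisfies $0\le\beta'\le2$. On $[1/3,2/3]$ we have $\beta\ge17/81$ and $\beta'\ge120/81$.

**Lemma I.1.** *For every $\rho$ with marginal $D$ and every $\theta\in\mathcal B$,*
$$\langle\rho,-\log p_\theta\rangle=\mathrm{Ent}_D(\theta)-\langle\rho-Dp_\theta,\theta\rangle.$$
*In particular, $\langle\rho-Dp_\theta,\theta\rangle\le\log|\mathcal Y|$.*

*Proof.* The function $\theta-\log p_\theta$ depends only on $x$, so it has the same mean under $\rho$ and $Dp_\theta$. This gives the identity. Its left side is nonnegative, and $\mathrm{Ent}_D(\theta)\le\log|\mathcal Y|$. □

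**Lemma I.2.** *Let $\mathcal Y=\{\pm1\}$ and let $\mathcal Q$ be a finite set of $[0,1]$-valued functions. Let $\Theta$ consist of their linear combinations with coefficients of total absolute value at most $P\ge1$. If $\widehat D$ is the empirical law of $n$ independent draws from $D$, then with probability at least $1-\delta$,*
$$\sup_{\theta\in\Theta,\ \psi\in\mathcal Q}\big|\langle\widehat Dp_\theta-Dp_\theta,\psi\rangle\big|\le2P\sqrt{\log(2|\mathcal Q|/\delta)/n}.$$

*Proof.* Fix $\psi$. At each $x$, the number $\sum_yp_\theta(y|x)\psi(x,y)\in[0,1]$ is a $1/4$-Lipschitz function of $\theta(x,1)-\theta(x,-1)$. These differences lie in $P$ times the absolute convex hull of $|\mathcal Q|$ functions bounded by one. Symmetrization, contraction and Massart's finite-class bound show that each one-sided supremum over $\Theta$ has mean at most $(P/2)\sqrt{2\log(2|\mathcal Q|)/n}$. McDiarmid's inequality and a union bound over $\psi$ and the sign add $\sqrt{\log(2|\mathcal Q|/\delta)/(2n)}$. □

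## II Proof of Theorem 1

### II.1 Construction

Put $C=10^7$ and $\ell=1+\log|\mathcal Y|$. Define, in this order,
$$B=\frac{CA^2\ell}{\alpha^4},\qquad\kappa=\frac{\alpha}{CA^5B},\qquad N=\Big\lceil\frac{CA^3B}{\alpha\kappa}\Big\rceil,\qquad\lambda=\sqrt{\frac BN},\qquad\gamma=\Big(\frac{\alpha^2\lambda^2}{CA^3N}\Big)^2.$$
These numbers and their inverses are polynomially bounded in $A$, $\ell$ and $1/\alpha$. They satisfy
$$\lambda^2\le\frac{\alpha\kappa}{CA^3},\qquad\gamma\le\min\Big\{\lambda^2,\frac{\alpha}{CA^3N}\Big\}.\tag{II.1}$$

Let $G$ and $\Omega$ be the $2N$-periodic $C^2$ functions given on $[0,2N]$ by
$$G(x)=\lambda\Big[\beta\Big(\frac{x-1}{3}\Big)-\beta\Big(\frac xN-1\Big)\Big],\qquad\Omega(x)=\beta(x)^2-\beta(x-3).$$
They satisfy $0\le G\le\lambda$, $|G'|\le\lambda$ and $0\le\Omega\le1$. Within one period, they also have the following properties.

- **(P1)** $\Omega$ vanishes outside $(0,4)$, and $\Omega'\le0$ outside $(0,1)$. On $(0,1)$ we have $G=0$ and $\Omega'\le4\sqrt\Omega$.
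- **(P2)** On $[2,3]$ we have $\Omega=1$ and $GG'\ge\lambda^2/10$.
- **(P3)** $G'\ge0$ on $[0,N]$, and $|G'|\le2\lambda/N$ on $[N,2N]$.

The parameter $\mathbf w$ consists of a clock $s\in\mathbb R$ and of $2N$ units $(c_j,u_j)\in\mathbb R^k\times\mathbb R^k$. The *phase* of unit $j$ is $s-j$ modulo $2N$. Each interval $[i,i+1)$, for $i=0,\dots,2N-1$, contains exactly one phase. Write $G_j,G_j',\Omega_j,\Omega_j'$ for the values at $s-j$, and set
$$\theta^0_{\mathbf w}=\sum_jG_j\,c_j\cdot\phi(u_j),\qquad R^0(\mathbf w)=\frac12\sum_j\|c_j\|_2^2+\frac\kappa2\sum_j\Omega_j\|u_j-U(\theta^0_{\mathbf w})\|_2^2.$$
Let $f^0=-\log p_{\theta^0_{\mathbf w}}+R^0$.

We next modify $f^0$ to obtain global bounds. In the supremum norm, the first two derivatives of $\theta\mapsto-\log p_\theta(y|x)$ have norm at most $2$. Its value is at most $\log|\mathcal Y|+2\|\theta\|_\infty$. By the chain rule, $f^0$ and its first two derivatives are therefore bounded by some $\Lambda-1=\mathrm{poly}(A,N,\ell)$ wherever all non-clock coordinates lie in $[-A-2,A+2]$. This bound is uniform over all $A$-tests. Define
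$$\sigma(t)=\int_0^t\big(1-\beta(|x|-A-1)\big)\,dx,\qquad\pi(t)=\Lambda\int_0^{|t|}\beta(x-A)\,dx.$$
The function $\sigma$ is the identity on $[-A-1,A+1]$ and satisfies $|\sigma|\le A+2$. Let $\bar{\mathbf w}$ be obtained by applying $\sigma$ to each non-clock coordinate of $\mathbf w$. Our model and regularizer are
$$\theta_{\mathbf w}=\theta^0_{\bar{\mathbf w}},\qquad R(\mathbf w)=R^0(\bar{\mathbf w})+\sum_{i\text{ non-clock}}\pi(w_i).$$

The resulting loss has polynomial size. Take $P$ to be a polynomial upper bound for this size, for $1/\gamma$ and for $2Nk(A+2)$. The last two assertions of Theorem 1 follow.

The choice $c_j=0$ and $u_j=U(0)$ gives $\theta_{\mathbf w}=0$ and $R(\mathbf w)=0$. Since $R\ge0$, this point is critical for $R$, as stated in Remark 4.

### II.2 Stationarity in the units

Fix $\rho$ and $\mathbf w$ with $\|\nabla F(\mathbf w)\|_2\le\gamma$. If a non-clock coordinate had $|w_i|\ge A+1$, then $|\pi'(w_i)|=\Lambda$ and hence $|\partial_iF|\ge1>\gamma$. All these coordinates therefore lie in $(-A-1,A+1)$, and $\sigma$ acts as the identity near $\mathbf w$.

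Write $\theta=\theta_{\mathbf w}$ and $e_j=u_j-U(\theta)$. Since $k\le A$, we have $\|e_j\|_2\le3A^2$. Define linear functionals on $\mathcal B$ by
$$\langle\zeta,\psi\rangle=\kappa\sum_j\Omega_j\,e_j\cdot\big(U'(\theta)\psi\big),\qquad\nu=\rho-Dp_\theta+\zeta.$$
The derivative of the objective with respect to $\theta$, with its other arguments fixed, is $-\nu$. By (P1), at most four $\Omega_j$ are nonzero, so
$$\|\zeta\|\le12\kappa A^3,\qquad\|\nu\|\le3.$$
Put $v_j=\langle\nu,\phi(u_j)\rangle\in\mathbb R^k$, so that $\|v_j\|_2\le3A$. With $\pi'$ applied coordinatewise, the chain rule gives
$$\nabla_{c_j}F=c_j+\pi'(c_j)-G_jv_j,\tag{II.2}$$
$$\nabla_{u_j}F=\kappa\Omega_je_j+\pi'(u_j)-G_j\nabla_u\langle\nu,c_j\cdot\phi(u)\rangle\big|_{u=u_j},\tag{II.3}$$
$$\partial_sF=-\sum_jG_j'\,c_j\cdot v_j+\frac\kappa2\sum_j\Omega_j'\|e_j\|_2^2.\tag{II.4}$$

The number $\pi'(t)$ vanishes for $|t|\le A$ and otherwise has the sign of $t$. By (II.2), each coordinate of $c_j$ has absolute value at most $3A\lambda+\gamma\le1$. Thus $\pi$ and $\pi'$ vanish at these coordinates, and
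$$\|c_j-G_jv_j\|_2\le\gamma,\qquad\|c_j\|_2\le4A\lambda.\tag{II.5}$$

The coordinates of $U(\theta)$ lie in $[-A,A]$. Hence the first two terms in (II.3) never have opposite signs in any coordinate. The third term has norm at most $12A^2\lambda G_j$. It follows that
$$\kappa\Omega_j\|e_j\|_2\le\gamma+12A^2\lambda G_j.\tag{II.6}$$

We now bound the total contribution $E=\sum_jG_j^2\|v_j\|_2^2$ of the units. By (II.5),
$$\|\theta\|_\infty\le2N\cdot\lambda\cdot4A\lambda\cdot A=8A^2B.$$
Moreover, $\langle\nu,\theta\rangle=\sum_jG_j\,c_j\cdot v_j$ differs from $E$ by at most $6AN\gamma$. Therefore
$$\big|E-\langle\rho-Dp_\theta,\theta\rangle\big|\le96\kappa A^5B+6AN\gamma\le\alpha/4.\tag{II.7}$$
Lemma I.1 now gives $E\le\ell$.

### II.3 Stationarity in the clock

By (P1), at most one unit has $\Omega_j'>0$. For that unit $G_j=0$, so (II.6) gives $\kappa\Omega_j\|e_j\|_2\le\gamma$. Its contribution to the second sum in (II.4) satisfies
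$$\frac\kappa2\Omega_j'\|e_j\|_2^2\le2\kappa\sqrt{\Omega_j}\,\|e_j\|_2^2\le2\sqrt\gamma\,\|e_j\|_2^{3/2}\le11A^3\sqrt\gamma.$$
All other terms of that sum are nonpositive. Combining this with (II.4) and (II.5), we get
$$\sum_jG_jG_j'\|v_j\|_2^2\le\gamma+6AN\gamma+11A^3\sqrt\gamma\le18A^3N\sqrt\gamma.\tag{II.8}$$

By (P3), negative terms on the left can come only from the set $J$ of $N$ units with phase in $[N,2N)$. The Cauchy–Schwarz inequality gives
$$\sum_{j\in J}G_j|G_j'|\,\|v_j\|_2^2\le\frac{6A\lambda}{N}\sum_{j\in J}G_j\|v_j\|_2\le\frac{6A\lambda}{N}\sqrt{NE}\le6A\lambda^2\sqrt{\ell/B}.$$
Let $*$ be the unit with phase in $[2,3)$. By (P2), its term in (II.8) is at least $\lambda^2\|v_*\|_2^2/10$. Consequently,
$$\|v_*\|_2^2\le60A\sqrt{\ell/B}+\frac{180A^3N\sqrt\gamma}{\lambda^2}=\Big(\frac{60}{\sqrt C}+\frac{180}{C}\Big)\alpha^2\le\frac{\alpha^2}{16}.$$
Since $\Omega_*=1$, (II.1) and (II.6) give $\|e_*\|_2\le13A^2\lambda^2/\kappa\le13\alpha/(CA)$. We conclude that
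$$\big\|\langle\rho-Dp_\theta,\phi(U(\theta))\rangle\big\|_2\le\|v_*\|_2+A\|\zeta\|+2A\|e_*\|_2\le\frac\alpha4+\frac{38\alpha}{C}\le\alpha.$$
This proves (3).

### II.4 The value of the objective

By (II.5), $\frac12\sum_j\|c_j\|_2^2\le E+2N\gamma^2$. The second term of $R^0$ is at most $18\kappa A^4$.

Consider a coordinate $u_{j,i}$ with $A<|u_{j,i}|<A+1$. Definition 2 makes the third term of (II.3) vanish in this coordinate. The other two terms do not have opposite signs, so $|\pi'(u_{j,i})|\le\gamma$. Monotonicity of $\beta$ then gives $\pi(u_{j,i})\le\gamma$. The terms involving $\pi$ therefore sum to at most $2NA\gamma$.

Lemma I.1 and (II.7) yield
$$F(\mathbf w)\le\mathrm{Ent}_D(\theta)+\alpha/4+2N\gamma^2+18\kappa A^4+2NA\gamma\le\mathrm{Ent}_D(\theta)+\alpha.$$
This proves (4). □

## III Proofs of the Learning Guarantees

### III.1 Proof of Lemma 8

Let $b=1/(8q)$ and $\chi(x)=\beta(x/b)\,\beta((1-x)/b)$. Then $\chi=1$ on $[b,1-b]$. Outside $(0,1)$, the function $\chi$ vanishes together with its first two derivatives. For a shift $\xi\in[0,1)^q$ and for $u\in\mathbb R^q$, define
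$$V^\xi(\mu)=\sum_aa\prod_{t=1}^q\chi\big(K\langle\mu,\psi_{a,t}\rangle+\xi_t-a_t\big),$$
$$\varphi(u)=\sum_a(\psi_{a,1},\dots,\psi_{a,q})\prod_{t=1}^q\chi\big(u_t-a_t+\tfrac12\big),$$
where $a$ ranges over $\{0,\dots,K\}^q$. Put
$$n_0=\big\lceil(K/b)^2\log(4|\mathcal Q|)\big\rceil,\qquad M=\big\lceil n_0\log_2M_0+\log_2(1/\delta)\big\rceil,\qquad k=Mq.$$
Draw independent uniform shifts $\xi^1,\dots,\xi^M$, and set
$$V=(V^{\xi^1},\dots,V^{\xi^M}),\qquad\phi(u^1,\dots,u^M)=(\varphi(u^1),\dots,\varphi(u^M)).$$

*Part (a).* In each of the two sums, at most one sequence $a$ has all its arguments of $\chi$ in $(0,1)$. Indeed, at the first index where two sequences differ, their queries coincide and their arguments differ by a nonzero integer. Only one term therefore contributes to the value and the first two derivatives at any point. This also proves the claim about $\phi_i(u)$.

We have $|\chi'|=O(q)$ and $|\chi''|=O(q^2)$. The first two derivatives of $\theta\mapsto\langle D'p_\theta,\psi\rangle$ are averages of conditional covariances and third cumulants, so their norms are bounded by absolute constants. The bounds in Definition 2 thus hold with $A=C'kq^4K^3$ for an absolute constant $C'\ge2$. Its second condition holds because $\varphi$ is supported in $[-1/2,K+1/2]^q$.

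*Part (b).* Given $\mu$ and $\xi$, define recursively
$$a_t=\lfloor K\langle\mu,\psi_{a,t}\rangle+\xi_t\rfloor\in\{0,\dots,K\}.$$
Then $|\langle\mu,\psi_{a,t}\rangle-a_t/K|\le1/K$. Call $\xi$ *$b$-robust for $\mu$* if all $q$ discarded fractional parts lie in $[b,1-b]$. In that case $V^\xi(\mu)=a$ and $\varphi(a)=(\psi_{a,1},\dots,\psi_{a,q})$. It suffices to find a $b$-robust shift for every $\mu$.

For fixed $\mu$, each fractional part is uniform given the earlier coordinates of $\xi$. A shift therefore fails to be $2b$-robust with probability at most $4bq=1/2$. There are at most $M_0^{n_0}$ empirical laws of $n_0$ points of $\mathcal Z_0$. With probability at least $1-M_0^{n_0}2^{-M}\ge1-\delta$, each of them has a $2b$-robust shift among $\xi^1,\dots,\xi^M$.

Now let $\mu$ be any distribution on $\mathcal Z_0$. By Hoeffding's inequality, some such empirical law $\mu'$ satisfies $|\langle\mu-\mu',\psi\rangle|\le b/K$ for all $\psi\in\mathcal Q$. By induction on $t$, a shift that is $2b$-robust for $\mu'$ produces the same sequence for $\mu$ and is $b$-robust for it. Let $a(\mu)$ be the sequence produced by the first shift that is $b$-robust for $\mu$. □

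### III.2 Proof of Theorem 2

Put $\epsilon_0=\epsilon^2/16$, $\alpha=\min\{\tau,\epsilon_0\}/5$ and $K=\lceil1/\alpha\rceil$. Let $h_a$ be the classifier returned after the answers $a_1/K,\dots,a_q/K$. Append to the algorithm the query
$$\psi_{a,q+1}(x,y)=\mathbb I\{h_a(x)\ne y\}.$$
Apply Lemma 8 to the extended algorithm, with $M_0=2m$ and failure probability $\delta/4$. Let $\widetilde D$ be the empirical law of the unlabeled inputs, and let $\mathcal Z_0=\mathrm{supp}(\widetilde D)\times\mathcal Y$. Apply Theorem 1 with $U(\theta)=V(\widetilde Dp_\theta)$, and set
$$g_{\mathbf w}(x)=\theta_{\mathbf w}(x,1)-\theta_{\mathbf w}(x,-1).$$
The loss has the form (2). Only $R$ depends on the shifts and the unlabeled inputs.

The bound $P$ depends on $m$ only through a power of $\log(2m)$. We can therefore choose a polynomially bounded $m$ with
$$m\ge4P^2\alpha^{-2}\log(8|\mathcal Q|/\delta).$$
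Let $\hat\rho$ be the empirical law of $S$, and let $\widehat D$ be its marginal. By Lemma 8, Lemma I.2 and Hoeffding's inequality, with probability at least $1-\delta$ the conclusion of Lemma 8(b) holds together with
$$|\langle\widetilde Dp_\theta-Dp_\theta,\psi\rangle|\le\alpha,\qquad|\langle\widehat Dp_\theta-Dp_\theta,\psi\rangle|\le\alpha,\qquad|\langle\hat\rho-\rho,\psi\rangle|\le\alpha\tag{III.1}$$
for all $\theta=\theta_{\mathbf w}$ and $\psi\in\mathcal Q$. Part (a) uses only Lemma 8(b) and the first inequality, neither of which involves $h$.

Let $\mathbf w$ be a stationary point of $F$ or of $F_S$. Write $\theta=\theta_{\mathbf w}$ and $a=a(\widetilde Dp_\theta)$. Each $\psi_{a,t}$ is a coordinate of $\phi(U(\theta))$. We claim that
$$|\langle\rho-Dp_\theta,\psi_{a,t}\rangle|\le3\alpha,\qquad t=1,\dots,q+1.\tag{III.2}$$
For $F$, this follows from (3). For $F_S$, apply (3) to $\hat\rho$ and use the last two inequalities in (III.1).

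The first inequality in (III.1) and Lemma 8(b) now give
$$|\langle\rho,\psi_{a,t}\rangle-a_t/K|\le5\alpha\le\tau.$$
The run is therefore valid for $\rho$, and $h_a$ has error at most $\epsilon_0$. Put $\omega(x)=p_\theta(-h_a(x)|x)$. By (III.2) for the last query,
$$\mathbb E_D[\omega]\le\epsilon_0+3\alpha\le2\epsilon_0.$$
Whenever $h_a(x)g_{\mathbf w}(x)\le0$, we have $\omega(x)\ge1/2$. Markov's inequality gives $\mathrm{err}(\mathbf w)\le\epsilon_0+4\epsilon_0\le\epsilon$.

The binary entropy of $\omega$ is at most $\omega\log(e/\omega)\le2\sqrt\omega$. At a stationary point of $F$, inequality (4) and Jensen's inequality thus yield
$$F(\mathbf w)\le2\sqrt{2\epsilon_0}+\alpha\le4\sqrt{\epsilon_0}=\epsilon.$$

It remains to check the running time. The only contributing term of $\varphi(u)$ is found by rounding $u$ and running the algorithm with the resulting answers. The only contributing term of $V^\xi(\widetilde Dp_\theta)$ is found by the recursion in Section III.1, where each expectation is a sum over at most $2m$ points. The chain rule then gives the loss and its gradient in the stated time. □

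### III.3 Proof of Corollary 3

Condition on $S$ and $R$. Smoothness and the gradient bound give
$$\mathbb E[F_S(\mathbf w_{t+1})]\le\mathbb E[F_S(\mathbf w_t)]-\eta_t\,\mathbb E\|\nabla F_S(\mathbf w_t)\|_2^2+P^3\eta_t^2/2.$$
Sum over $t$, using $F_S\ge0$ and $F_S(\mathbf w_1)\le P(1+\|\mathbf w_1\|_2)$. This gives
$$\mathbb E\|\nabla F_S(\mathbf w_{\hat t})\|_2^2\le P^3\,\frac{1+\|\mathbf w_1\|_2+\sum_t\eta_t^2}{\sum_t\eta_t}.$$
Apply Markov's inequality at level $P^{-2}$, followed by Theorem 2(b). □

### III.4 Proof of Theorem 4

Regard the whole example as a label, with a one-point input space. Then $p_\theta$ is a distribution on $\mathcal Z$. Apply Lemma 8 with $K=\lceil3/\tau\rceil$, $\mathcal Z_0=\mathcal Z$ and failure probability $1/2$, and fix shifts for which its part (b) holds. Apply Theorem 1 with $U(\theta)=V(p_\theta)$ and $\alpha=\tau/3$. Map $\mathbf w$ to the run with answers $a/K$, where $a=a(p_{\theta_{\mathbf w}})$.

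If $\mathbf w$ is stationary for the risk of a distribution $\rho'$, then (3) gives
$$|\langle\rho',\psi_{a,t}\rangle-a_t/K|\le2\tau/3\qquad\text{for all }t.$$
Taking $\rho'=\rho$ proves (a). For (b), take $\rho'=\hat\rho$. By Hoeffding's inequality, $|\langle\hat\rho-\rho,\psi\rangle|\le\tau/3$ for all $\psi\in\mathcal Q$, except with probability at most $2(5/\tau)^qe^{-2n\tau^2/9}\le\delta$. □

## IV Proofs of the Converse Results

### IV.1 Proof of Proposition 5

Start at $\mathbf w=0$. Query the $d$ functions $(1+\partial_if(\mathbf w;\cdot)/P)/2$. The answers give a vector $v$ with $\|v-\nabla F(\mathbf w)\|_2\le1/(4P)$. If $\|v\|_2\le3/(4P)$, return $\mathbf w$, which is stationary.

Otherwise $v\cdot\nabla F(\mathbf w)\ge\frac23\|v\|_2^2$. Replacing $\mathbf w$ by $\mathbf w-v/P$ then decreases $F$ by at least
$$\frac{\|v\|_2^2}{6P}\ge\frac{3}{32P^3}.$$
Since $F\ge0$ and $F(0)\le P$, there are at most $11P^4$ such steps. At most $12P^5$ queries are used. □

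### IV.2 Proof of Theorem 6

Let $h_0=\mathrm{sign}(g_{\mathbf w_0})$, with $\mathrm{sign}(0)=1$, and let $\Gamma(x)=\nabla g_{\mathbf w_0}(x)$. Fix $h\in\mathcal H$, and put
$$\lambda(x)=\big(1+e^{h(x)g_{\mathbf w_0}(x)}\big)^{-1}\in(1/4,1).$$
Then $\nabla f(\mathbf w_0;x,h(x))=-\lambda(x)h(x)\Gamma(x)$. In particular, $\|\Gamma(x)\|_2\le4P$.

Whether or not $\mathbf w_0$ is stationary, the hypothesis implies that every $D$ satisfies
$$\Pr\nolimits_D\{h_0\ne h\}\le\tfrac1{16}+P\big\|\mathbb E_D[\lambda h\Gamma]\big\|_2.$$
Equivalently,
$$\max_D\ \min_{\|v\|_2\le P}\ \mathbb E_D\big[\mathbb I\{h_0\ne h\}-\lambda h\,v\cdot\Gamma\big]\le\tfrac1{16}.$$
By the minimax theorem, one vector $v$ with $\|v\|_2\le P$ makes the integrand at most $1/16$ at every $x$. Thus $h\,v\cdot\Gamma\ge15/16$ where $h_0\ne h$, and $h\,v\cdot\Gamma\ge-1/4$ where $h_0=h$. In both cases,
$$h(x)\big(v\cdot\Gamma(x)+h_0(x)/2\big)\ge1/4.$$
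The features $(\Gamma(x)/(4P),h_0(x))$ do not depend on $h$ and have norm at most $\sqrt2$. The corresponding weight vector is $(4Pv,1/2)$. Normalizing both gives
$$\mathrm{mc}(\mathcal H)\le4\sqrt2\,\sqrt{16P^4+1/4}\le23P^2.\qquad\square$$

### IV.3 Proof of Proposition 7

Write $F_\rho$ for the risk under $\rho$. Empirical laws are dense in the simplex on $\mathcal Z$, so
$$F_\rho(\mathbf w)-F_\rho(\tilde{\mathbf w})\le(4\mu)^{-1}\|\nabla F_\rho(\mathbf w)\|_2^2\qquad\text{for all }\rho,\mathbf w,\tilde{\mathbf w}.$$
For $b>0$, put
$$\Delta(\mathbf w;z)=f(\mathbf w;z)-tf(\mathbf w';z)-(1-t)f(\mathbf w'';z),\qquad\Psi(\mathbf w)=b\log\sum_ze^{\Delta(\mathbf w;z)/b}.$$
The function $\Psi$ is $C^1$ and bounded below, so some $\mathbf w$ has $\|\nabla\Psi(\mathbf w)\|_2^2\le4\mu b$. Let $\rho(z)\propto e^{\Delta(\mathbf w;z)/b}$. Then $\nabla\Psi(\mathbf w)=\nabla F_\rho(\mathbf w)$. The first display, applied to $\mathbf w'$ and $\mathbf w''$, gives $\langle\rho,\Delta(\mathbf w;\cdot)\rangle\le b$. Hence
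$$\max_z\Delta(\mathbf w;z)\le\Psi(\mathbf w)\le\langle\rho,\Delta(\mathbf w;\cdot)\rangle+b\log|\mathcal Z|\le b\,(1+\log|\mathcal Z|).$$
Choosing $b=\epsilon/(1+\log|\mathcal Z|)$ proves the claim. □
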